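\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs,array,tabularx}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Al}{\mathsf A}
\newcommand{\Bo}{\mathsf B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
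\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\epsilon{\varepsilon}
\def\phi{\varphi}

\title{Tight Communication Bounds for Decentralized Nonconvex Bregman Optimization with Node-Specific Lipschitz Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many communication rounds are needed to find a near-stationary point of a decentralized composite problem in Bregman geometry. The kernel is $1$-strongly convex in an arbitrary norm and has Euclidean condition number at most $\kappa\in[1,\infty]$. The losses are two-sided relatively smooth with mean constant $L$, the node-specific convex regularizers are Lipschitz in that norm with mean constant $G$, and the initial gap is at most $\Delta$. On every fixed connected graph of diameter $\tau\ge1$, and for $\epsilon$ below a constant multiple of $\min\{G,\sqrt{L\Delta}\}$, reaching proximal residual $\epsilon$ takes
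\[
\Theta\Big(\tau L\Delta\,\min\Big\{\frac{\sqrt\kappa\,G}{\epsilon^3},\ \frac{G^2}{\epsilon^4}\Big\}\Big)
\]
rounds in the worst case over the dimension, domain, norm, and kernel. Euclidean smoothing attains the first term and subgradient steps attain the second. Thus no Bregman proximal method improves on the better of these two in the worst case, and the optimal order without a conditioning bound is $\epsilon^{-4}$. The lower bound covers randomized methods with any prescribed number of exact proximal steps per round, as well as unlimited local computation with messages of any prescribed length. The upper bound tolerates persistent gradient noise of bounded variance and makes no assumption on the trajectory. We also obtain the corresponding tight bound for convex Bregman splitting.
\end{abstract}

\section{Introduction}
In decentralized sensing and learning, each agent holds a loss built from its own data and may also hold its own structural penalty. The agents must agree on a common solution by exchanging messages with their neighbors. The number of communication rounds is often the dominant cost.

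Two tools reduce this cost. A Bregman kernel adapts each step to the geometry of the problem, so that guarantees involve relative constants in place of Euclidean ones \citep{bbt,lfn}. A proximal step treats a nonsmooth penalty exactly. For node-specific convex terms in Euclidean space, this lowers the number of rounds from the order $\epsilon^{-2}$ of subgradient averaging to $\epsilon^{-1}$ \citep{scaman,llz}. When all agents know the same penalty, the two tools combine without loss in the Bregman proximal-gradient method.

Xu, Jin, Wang, and Zeng \citep{xu} pursue this combination for nonconvex losses and node-specific penalties, extending the smoothed decentralized Bregman proximal-gradient (SDBPG) method of \citep{pu}. They bound the squared best-iterate proximal residual by $O(t^{-1})$ after $t$ rounds. The bound assumes that the trajectory stays in a compact set, on which the kernel has a finite condition number, and that two defect sequences generated by the run are summable. This leaves two questions. What rate is possible from assumptions on the problem data alone? Must the condition number of the kernel enter that rate?

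There are two elementary ways to obtain an unconditional guarantee. One can handle the penalties by Euclidean proximal steps, at the price of the square root of the condition number. Alternatively, one can keep the geometry and use only subgradients of the penalties, at the price of one more power of $1/\epsilon$. The purpose of a decentralized Bregman proximal method is to avoid both losses. We prove that, for Lipschitz penalties, this is impossible in the worst case. The main contributions are:
\begin{enumerate}[leftmargin=2em]
\item \emph{A tight lower bound for every kernel condition number.} Under relative smoothness, Lipschitz convex regularizers, and a strongly convex kernel, small residual $\epsilon$ requires order $\tau L\Delta\min\{\sqrt\kappa G\epsilon^{-3},G^2\epsilon^{-4}\}$ rounds (Theorem~\ref{thm:lower}). The kernel is known to all nodes, there is no span assumption, and no logarithmic factor is lost. The order $\epsilon^{-4}$ is reached already at $\kappa=G^2/\epsilon^2$ and in polynomial dimension. In larger dimension it is reached with the Boltzmann--Shannon entropy on a compact domain. If $L\Delta\le G^2$, the bound holds even when all nodes have the same known loss.
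\item \emph{A matching method under persistent noise.} An inexact Bregman proximal-gradient method with two standard inner solvers attains the bound, with no localization or defect hypothesis (Theorem~\ref{thm:upper}). With bounded gradient variance $\sigma^2$, the noise-dependent part of its sample cost is $O(L\Delta\sigma^2/(N\epsilon^4))$ at each of the $N$ nodes.
\item \emph{The complexity of convex Bregman splitting.} For a sum of Lipschitz convex terms with Bregman radius $R$, small objective error $\epsilon$ takes $\Theta(\tau\min\{\sqrt\kappa GR/\epsilon,G^2R^2/\epsilon^2\})$ rounds (Theorem~\ref{thm:convex}). Hence no splitting method has rate $o(GR/\sqrt t)$ uniformly over geometries.
\end{enumerate}
The lower bound is the principal result. It is a minimax statement: the hard domain, norm, and dimension depend on $\epsilon$. It does not exclude faster rates for a particular geometry, for special penalties, or with dimension-dependent constants.

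\section{Related Work}
The relevant literature covers decentralized composite methods, lower complexity bounds, and Bregman splitting.

\paragraph{Decentralized composite optimization.}
Proximal gradient tracking treats nonconvex losses with a common regularizer in Euclidean geometry \citep{xin,xiao}. Smooth decentralized Bregman methods are analyzed in \citep{pu,qiu}, and \citep{xu} adds node-specific regularizers under the trajectory hypotheses described above. For nonsmooth convex Euclidean problems, $O(\epsilon^{-1})$ rounds suffice \citep{scaman,llz}. This order is necessary under a span assumption \citep{as,scaman}, and Woodworth and Srebro \citep{ws} prove the corresponding bound for proximal oracles.

\paragraph{Nonconvex lower bounds.}
Chain constructions give the order $\epsilon^{-2}$ for smooth problems \citep{cdhs,sunhong} and $\epsilon^{-4}$ samples for noisy ones \citep{acdfsw}. Our order $\epsilon^{-4}$ involves no noise. Placing a slow inner chain inside each link of an outer chain is a known device for minimax problems \citep{ltzj}. It has recently given Euclidean oracle bounds of order $\epsilon^{-3}$ for nonconvex--concave problems \citep{wgy,pzl}. These are the closest precedents for the endpoint $\kappa=1$ of our theorem; our subject is the dependence on the kernel. We use this nesting idea, the odd--even division of a chain from \citep{as}, and classical round elimination \citep{mnsw,sv}.

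\paragraph{Bregman geometry.}
Gradient methods cannot be accelerated under relative smoothness, either for an adversarial kernel \citep{dtab} or for the entropy \citep{ao}. Those bounds count gradient queries for smooth convex functions and do not restrict proximal splitting. Bregman splitting methods are developed in \citep{wb,jv,mxz}. The $O(1/t)$ guarantees of primal--dual schemes also involve a distance for the multipliers, which the Lipschitz constant does not control uniformly over norms. Area convexity reduces this dependence to a logarithm of the dimension for the pair $\ell_1$--$\ell_\infty$ \citep{sherman}. Nonconvex mirror descent has $O(\epsilon^{-4})$ guarantees \citep{zh,ddm,fh}, and our upper bound combines known ideas from \citep{glz,bach,nesterov,azh}. The nested events in our lower bound are related to the standard example showing that martingale differences in $L_1$ are not unconditional; see \citep{pisier}.

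Table~\ref{tab:compare} lists the nearest results on communication.
\begin{table}[htbp]
\centering
\caption{Dependence of the number of rounds on the accuracy. Nonconvex rows use an unsquared residual, and convex rows use objective error.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}Xll@{}}
\toprule
\textbf{Result}&\textbf{Problem and conditions}&\textbf{Geometry}&\textbf{Rounds}\\
\midrule
Corollary~\ref{cor:minimax}&Nonconvex; node-specific Lipschitz terms&Bregman&$\Theta(\min\{\sqrt\kappa\epsilon^{-3},\epsilon^{-4}\})$\\
Theorem~\ref{thm:convex}&Convex; node-specific Lipschitz terms&Bregman&$\Theta(\min\{\sqrt\kappa\epsilon^{-1},\epsilon^{-2}\})$\\
\midrule
\citep{xu}&Nonconvex; node-specific terms; localization and summable defects&Bregman&$O(\epsilon^{-2})$\\
\citep{xin}&Nonconvex; common regularizer&Euclidean&$O(\epsilon^{-2})$\\
\citep{as,scaman}&Convex; node-specific Lipschitz terms; span-restricted methods&Euclidean&$\Theta(\epsilon^{-1})$\\
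\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation and Algorithm}

\subsection{Consensus Model and Bregman Geometry}
A fixed connected undirected graph has $N\ge2$ nodes and diameter $\tau$. Node $i$ holds a differentiable loss $f_i$ and a convex regularizer $r_i$. On a closed convex set $\X\subseteq\R^d$, the network minimizes
\begin{equation}\label{eq:problem}
\Phi=f+r,\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad r=\frac1N\sum_{i=1}^Nr_i .
\end{equation}
The space carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and $\|\cdot\|_2$ is the Euclidean norm. For a differentiable function $\phi$, put
\[
D_\phi(x,z)=\phi(x)-\phi(z)-\ip{\nabla\phi(z)}{x-z}.
\]
We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The letters $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Communication Model}
The graph, the domain, the norm, the kernel $\phi$, a starting point $x^0$, and all constants in Section~\ref{sec:assumptions} are \emph{public data}. An \emph{instance} consists of the pairs $(f_i,r_i)$ and a rule for selecting subgradients.

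\begin{definition}[Protocol with budget $B$]\label{def:protocol}
In each round, node $i$ makes at most $B$ adaptive queries of the following kinds.
\begin{enumerate}[label=(Q\arabic*),leftmargin=3em]
\item \emph{First-order query.} For $x\in\X$, it receives $f_i(x)$, $\nabla f_i(x)$, $r_i(x)$, and an element of $\partial r_i(x)$.
\item \emph{Proximal query.} It chooses $a,a'\ge0$ and a continuous function $h$ on $\X$ such that $h-aL_i\phi$ is strongly convex, where $L_i$ is the relative smoothness constant of $f_i$. It receives $\argmin_{\X}(af_i+a'r_i+h)$.
\item \emph{Arbitrary bit.} It receives the answer to any yes-or-no question about $(f_i,r_i)$.
\end{enumerate}
It then sends messages of unrestricted size to its neighbors. Queries and messages are arbitrary functions of the public data, shared randomness, and the answers and messages that the node has received. After round $t\ge0$, the node holds an estimate $z_i^t\in\X$, which may also depend on all of $(f_i,r_i)$.
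\end{definition}

SDBPG uses one query of each of the first two kinds per round. Query (Q2) also covers Euclidean proximal maps and local augmented-Lagrangian subproblems. Query (Q3) covers a node that knows its functions completely, computes without limit, and sends at most $B$ bits per round. Some budget is necessary, since otherwise each node could transmit its functions.

\subsection{An Inexact Bregman Proximal-Gradient Method}
Fix a root and a breadth-first spanning tree. In one \emph{averaging step}, the root broadcasts a point and receives the mean of vectors that the nodes compute from it. This takes at most $2\tau$ rounds, and every message is one vector. The two solvers available in line~\ref{line:inner} of Algorithm~\ref{alg:main} are specified in Lemma~\ref{lem:inner}.

\begin{algorithm}[H]
\caption{Decentralized Inexact Bregman Proximal Gradient}
\label{alg:main}
\begin{algorithmic}[1]
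\Require $T_{\rm out}=\lceil27L\Delta/\epsilon^2\rceil$, batch size $n_b=\max\{1,\lceil14\sigma^2/(N\epsilon^2)\rceil\}$, and $x^0\in\X$.
\For{$t=0,\dots,T_{\rm out}-1$}
\State Average $n_b$ gradient samples from each node at $x^t$ to obtain $g^t$.
\State Define $P_t(u)=\ip{g^t}{u-x^t}+2LD_\phi(u,x^t)+r(u)$.
\State\label{line:inner} Find $x^{t+1}\in\X$ with $P_t(x^{t+1})\le\min_\X P_t+\epsilon^2/(27L)$, using the cheaper solver.
\EndFor
\State \Return $x^t$ for $t$ uniform on $\{0,\dots,T_{\rm out}-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Assumptions and the Proximal Residual}\label{sec:assumptions}
All assumptions concern the problem data.

\begin{assumption}[Geometry]\label{ass:geometry}
The kernel $\phi$ is continuously differentiable on an open set containing $\X$, and the following hold for $x,z\in\X$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Strong convexity.} $D_\phi(x,z)\ge\frac12\|x-z\|^2$.
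\item \emph{Condition number at most $\kappa$.} For some $\mu>0$,
\[
\frac\mu2\|x-z\|_2^2\le D_\phi(x,z)\le\frac{\kappa\mu}2\|x-z\|_2^2 .
\]
The value $\kappa=\infty$ means that (b) is not imposed.
\end{enumerate}
\end{assumption}

\begin{assumption}[Local functions]\label{ass:data}
Each $f_i$ is continuously differentiable near $\X$, and each $r_i:\R^d\to\R$ is convex. For $x,z\in\X$ and $\xi\in\partial r_i(x)$,
\[
|D_{f_i}(x,z)|\le L_iD_\phi(x,z),\qquad\|\xi\|_*\le G_i .
\]
The positive numbers $L,G,\Delta$ satisfy $N^{-1}\sum_iL_i\le L$, $N^{-1}\sum_iG_i\le G$, and $\Phi(x^0)-\inf_\X\Phi\le\Delta$.
\end{assumption}

\begin{assumption}[Stochastic oracle]\label{ass:noise}
The gradient samples in Algorithm~\ref{alg:main} are conditionally independent and unbiased given the past. Each error has conditional mean squared dual norm at most $\sigma^2$. Exact gradients correspond to $\sigma=0$.
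\end{assumption}

Strong convexity and Lipschitz continuity in one norm are the usual hypotheses of mirror descent. The compact localization of \citep{xu} gives Assumption~\ref{ass:geometry}(b) on the localization set.

\begin{definition}[Proximal residual]
For $z\in\X$, let
\[
\hat z=\argmin_{x\in\X}\{\Phi(x)+3LD_\phi(x,z)\},\qquad\mathcal G(z)=3L\|z-\hat z\| .
\]
\end{definition}

The function being minimized is $2L$-strongly convex, so $\hat z$ exists and is unique. Up to scaling and the choice of norm, $\mathcal G$ is the proximal residual of \citep{xu} at a common reference point. A lower bound for $\mathcal G$ also applies to the larger quantity $3L\sqrt{2D_\phi(\hat z,z)}$.

\section{Main Theoretical Results}
The bounds are expressed through
\[
\Psi_\kappa(\Gamma)=\Gamma\min\{\sqrt\kappa,\Gamma\}.
\]

\subsection{Composite and Stochastic Upper Bound}

\begin{theorem}[Unconditional residual bound]\label{thm:upper}
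Under Assumptions~\ref{ass:geometry}--\ref{ass:noise}, the output $z$ of Algorithm~\ref{alg:main} satisfies $\E\,\mathcal G(z)^2\le\epsilon^2$. The number of rounds and the number of gradient samples per node are, respectively,
\[
O\Big(\tau\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\big(1+\Psi_\kappa(G/\epsilon)\big)\Big)
\quad\text{and}\quad
O\Big(\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)\Big).
\]
With exact gradients, the algorithm is a protocol with budget $1$.
\end{theorem}

The total sample order $L\Delta\sigma^2/\epsilon^4$ is necessary already for smooth Euclidean problems \citep{acdfsw}. If $r$ is known to the root, line~\ref{line:inner} needs no communication and the factor $\Psi_\kappa$ disappears.

\subsection{Communication Lower Bound}

\begin{theorem}[Lower bound for node-specific regularizers]\label{thm:lower}
Let $L,G,\Delta>0$, $\kappa\in[1,\infty]$, $B\ge1$, and $0<\epsilon\le c\min\{G,\sqrt{L\Delta}\}$. Let $V_\Al,V_\Bo$ be disjoint nonempty node sets at graph distance $\tau_0$. There are public data with compact $\X$ and
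\begin{equation}\label{eq:dimension}
d\le\Big(\frac{G^2+L\Delta}{\epsilon^2}\Big)^{C}\log(2NB)
\end{equation}
that have the following property. For every protocol with budget $B$, there is an instance satisfying Assumptions~\ref{ass:geometry} and~\ref{ass:data} on which, with probability at least $9/10$,
\[
\mathcal G(z_i^t)>2\epsilon\qquad\text{for all }i\in[N]\text{ and all }t\le c\,\tau_0\frac{L\Delta}{\epsilon^2}\Psi_\kappa(G/\epsilon).
\]
The following can be required in addition.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Balanced nodes.} If $|V_\Al|,|V_\Bo|\ge N/4$, then $L_i\le2L$ and $G_i\le2G$ for every $i$.
\item \emph{Common loss.} If $L\Delta\le G^2$, all $f_i$ equal one publicly known polynomial of degree four.
\item \emph{Entropy kernel.} If $\kappa=\infty$ and \eqref{eq:dimension} is dropped, then $\phi(x)=\sum_jx_j\log x_j$ and $\X$ lies in the open positive orthant.
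\end{enumerate}
\end{theorem}

The dimension grows only logarithmically with $B$, so the budget may be any polynomial in $d$. On paths, rings, and square grids, the sets in (a) can be chosen at distance of order $\tau$.

Let $\mathsf R(\epsilon)$ be the least $t$ with the following property. For every choice of public data with the given graph and parameters $L,G,\Delta,\kappa$, some protocol with budget $B$ has $\E\,\mathcal G(z_1^t)^2\le\epsilon^2$ on every instance. Taking two nodes at distance $\tau$ in Theorem~\ref{thm:lower} and applying Theorem~\ref{thm:upper} gives the next result.

\begin{corollary}[Minimax number of rounds]\label{cor:minimax}
For the class defined by Assumptions~\ref{ass:geometry} and~\ref{ass:data}, every $B\ge1$, and $0<\epsilon\le c\min\{G,\sqrt{L\Delta}\}$,
\[
\mathsf R(\epsilon)=\Theta\Big(\tau L\Delta\min\Big\{\frac{\sqrt\kappa\,G}{\epsilon^3},\frac{G^2}{\epsilon^4}\Big\}\Big).
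\]
\end{corollary}

\begin{remark}[Defects and localization]
Theorem~\ref{thm:lower} applies to the best iterate. For large $t$, the optimal worst-case squared residual therefore has order
\[
\min\big\{(\tau L\Delta G\sqrt\kappa/t)^{2/3},\ (\tau L\Delta G^2/t)^{1/2}\big\}.
\]
No protocol has an $O(t^{-1})$ bound whose constant depends only on $L,G,\Delta,\kappa$ and the graph. Some further hypothesis, such as the defect condition of \citep{xu}, is needed for that rate. The loss $\sqrt\kappa$ requires a non-Euclidean norm. When $\|\cdot\|=\|\cdot\|_2$, the second solver in Lemma~\ref{lem:inner} gives the order $\epsilon^{-3}$ for every kernel.
\end{remark}

\subsection{Convex Bregman Splitting}

\begin{theorem}[Convex problems]\label{thm:convex}
Consider Assumptions~\ref{ass:geometry} and~\ref{ass:data} with $f_i\equiv0$. Replace the gap bound by $D_\phi(x^\star,x^0)\le R^2$ for some minimizer $x^\star$, where $R$ is public. For every $B\ge1$ and $0<\epsilon\le cGR$, the minimax number of rounds needed for $\E\,\Phi(z_1^t)-\Phi(x^\star)\le\epsilon$ is
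\[
\Theta\Big(\tau\min\Big\{\frac{\sqrt\kappa\,GR}{\epsilon},\frac{G^2R^2}{\epsilon^2}\Big\}\Big).
\]
\end{theorem}

A centralized method that accesses two regularizers through their separate proximal maps is a protocol on two nodes, with one round per call. Theorems~\ref{thm:lower} and~\ref{thm:convex} thus also bound the iteration count of Bregman three-operator and Douglas--Rachford schemes.

\subsection{Structure of the Hard Instances}
We outline the construction; the proofs are in the appendices. Two groups of nodes hold alternate levels of a table of pointers in a wide tree. Following the pointers for $T$ levels needs order $T$ exchanges between the groups.

A pair of convex regularizers, which we call a \emph{relay}, encodes $m$ consecutive levels. Their affine pieces are alternating sums of the masses of nested events. An alternating sum of nested indicators is bounded by one, however long it is. In a geometry close to $\ell_1$ with Bregman diameter one, $s$ levels therefore cost a Lipschitz constant of order $\sqrt s$, against order $s$ for a Euclidean chain. We realize this saving with a kernel of condition number $s+1$. Joining $J$ such segments gives about $Js$ levels with Lipschitz constant $O(J\sqrt s)$, which produces $\Psi_\kappa$.

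A quartic loss then forces the same relay to be used $K$ times in succession, where $K$ has order $L\Delta/\epsilon^2$. Since each node may inspect its functions anywhere, near-stationary points must be excluded on the whole domain. Lemma~\ref{lem:descent} does this: every such point identifies the final leaf.

\section{Conclusion}
For relatively smooth losses, node-specific Lipschitz convex regularizers, and strongly convex kernels, we obtained matching worst-case communication bounds on fixed graphs. The order is $\sqrt\kappa\,\epsilon^{-3}$ until $\kappa$ reaches $G^2/\epsilon^2$, and it is $\epsilon^{-4}$ beyond that point. Faster guarantees must use more information about the geometry, the dimension, or the regularizers. The results do not determine the complexity of each individual geometry, or of lifted primal--dual residuals that allow the nodes to disagree.

\appendix

\section{Dependencies among the Results}
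Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and is independent of the rest. Appendix~\ref{app:aux} proves two standard combinatorial facts. Appendix~\ref{app:relay} constructs the relay, and Appendix~\ref{app:outer} uses it only through Proposition~\ref{prop:relay}. Appendix~\ref{app:lower} reduces protocols to pointer jumping and proves Theorems~\ref{thm:lower} and~\ref{thm:convex}.

Besides textbook convex analysis and probability, we use two published results.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item For a convex function with $\beta^{-1}$-Lipschitz gradient plus a proper closed convex function, $k$ steps of FISTA from $u^0$ have error at most $2\|u^0-u^\star\|_2^2/(\beta k^2)$, where $u^\star$ is a minimizer \citep[Theorem~10.34]{beck}.
\item For $1<q\le2$, the function $\frac12\|\cdot\|_{L_q}^2$ is $(q-1)$-strongly convex in the $L_q$ norm \citep{bcl}.
\end{enumerate}

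\section{Proof of the Upper Bound}\label{app:upper}

\begin{lemma}[Two inner solvers]\label{lem:inner}
Let $\nu,\delta>0$, let $h$ be $\nu D_\phi(\cdot,x)$ plus an affine function, and suppose that the root knows $h$. Then it can minimize $P=h+r$ over $\X$ to accuracy $\delta$ with $O(1+\Psi_\kappa(G/\sqrt{\nu\delta}))$ averaging steps.
\end{lemma}

\begin{proof}
\emph{Subgradient solver.} Put $\bar\xi^0=0$ and
\[
u^k=\argmin_\X\{h+\ip{\bar\xi^k}{\cdot}\},\qquad
\bar\xi^k=\bar\xi^{k-1}+\frac2{k+1}(\xi^k-\bar\xi^{k-1}),
\]
where $\xi^k\in\partial r(u^{k-1})$ is the mean of the local subgradients. Strong convexity gives $\|u^k-u^{k-1}\|\le4G/(\nu(k+1))$. The minorant $l_k=r(u^{k-1})+\ip{\xi^k}{\cdot-u^{k-1}}$ therefore satisfies
\[
k(r-l_k)(u^k)\le2Gk\|u^k-u^{k-1}\|\le8G^2/\nu .
\]
The point $u^k$ minimizes $U_k=\sum_{j\le k}j(h+l_j)$, so
\[
\min_\X U_k\ge\min_\X U_{k-1}+kP(u^k)-8G^2/\nu .
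\]
Sum over $k$ and use $U_k\le\frac12k(k+1)P$. The mean of $u^1,\dots,u^k$ with weights proportional to $1,\dots,k$ has error at most $16G^2/(\nu(k+1))$.

\emph{Smoothing solver, for $\kappa<\infty$.} On $\X$ we have $\|u-u'\|\le\sqrt{\kappa\mu}\|u-u'\|_2$. In the Euclidean norm, $r_i$ is thus Lipschitz on $\X$ with constant $\bar G_i=G_i\sqrt{\kappa\mu}$, and $h$ is $\nu\mu$-strongly convex. Put $\bar G=G\sqrt{\kappa\mu}$.

Suppose that the current point has error at most $e$, and let $\beta=e/(2\bar G^2)$. Replace each $r_i$ with $G_i>0$ by
\[
u\mapsto\min_{u'\in\X}\Big\{r_i(u')+\frac{\bar G_i}{2\beta\bar G}\|u'-u\|_2^2\Big\},
\]
whose gradient is given by one proximal query. The other $r_i$ are constant on $\X$ and are replaced by those constants. The mean of the new functions has $\beta^{-1}$-Lipschitz gradient and lies between $r-e/4$ and $r$ on $\X$. The squared distance from the current point to the smoothed minimizer is at most $5e/(2\nu\mu)$. By (P1), $k$ steps give error at most
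\[
\frac e4+\frac{10\kappa G^2}{\nu k^2}
\]
for $P$. Hence $\lceil7\sqrt\kappa G/\sqrt{\nu e}\rceil$ steps halve the error bound. Start from $\argmin_\X h$, whose error is at most $G^2/(2\nu)$. The step counts form a geometric series with sum $O(1+\sqrt\kappa G/\sqrt{\nu\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the past, and write $x=x^t$ and $\zeta=g^t-\nabla f(x)$. Define
\[
\chi(\zeta)=\max_{u\in\X}\{-\ip{\zeta}{u-x}-LD_\phi(u,x)\}.
\]
Conjugacy with an $L$-strongly convex function gives
$\chi(\zeta+\zeta')\le\chi(\zeta)+\ip{\nabla\chi(\zeta)}{\zeta'}+\|\zeta'\|_*^2/(2L)$, and $\chi(0)=0$. Adding the $Nn_b$ centered errors one at a time yields $\E\chi(\zeta)\le\sigma^2/(2LNn_b)$. The two sides of relative smoothness give
\begin{align*}
\Phi(x^{t+1})&\le f(x)+P_t(x^{t+1})+\chi(\zeta)\\
&\le f(x)+P_t(\hat x)+\frac{\epsilon^2}{27L}+\chi(\zeta)\\
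&\le\Phi(\hat x)+3LD_\phi(\hat x,x)+\ip{\zeta}{\hat x-x}+\frac{\epsilon^2}{27L}+\chi(\zeta).
\end{align*}
Strong convexity of the proximal problem gives $\Phi(\hat x)+3LD_\phi(\hat x,x)\le\Phi(x)-\mathcal G(x)^2/(9L)$. Taking expectations and summing, we obtain
\[
\E\,\mathcal G(z)^2\le\frac{9L\Delta}{T_{\rm out}}+\frac{\epsilon^2}3+\frac{9\sigma^2}{2Nn_b}\le\epsilon^2 .
\]
Lemma~\ref{lem:inner} with $\nu=2L$ and $\delta=\epsilon^2/(27L)$ bounds the rounds. Each node uses $T_{\rm out}n_b$ samples.
\end{proof}

\section{Auxiliary Results for the Lower Bounds}\label{app:aux}

\begin{lemma}[Codes]\label{lem:codes}
Let $U$ be a finite set with $|U|\ge2$, and let $b\ge2$ and $n\ge b^2\log|U|$ be integers. There are maps $H_1,\dots,H_n:U\to[b]$ such that any two distinct elements have equal values for at most $2n/b$ indices. There are also unit vectors in $\R^{nb}$, indexed by $U$, whose pairwise inner products lie in $[0,2/b]$.
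\end{lemma}

\begin{proof}
Choose all values independently and uniformly. By Hoeffding's inequality, a given pair fails with probability at most $e^{-2n/b^2}\le|U|^{-2}$. A union bound gives the maps. For the vectors, concatenate the standard basis vectors of $\R^b$ indexed by the $n$ values and divide by $\sqrt n$.
\end{proof}

\paragraph{Pointer jumping.}
Let $M\ge2$. For a word $w$ over $[M]$, write $w|_t$ for its prefix of length $t$. A \emph{table} of depth $T$ assigns a letter $\operatorname{next}(w)\in[M]$ to every word of length less than $T$. Party $\Al$ owns the odd positions and party $\Bo$ the even positions. The owner of position $t$ knows $\operatorname{next}$ on words of length $t-1$.

A word is \emph{$P$-consistent} if its $t$th letter equals $\operatorname{next}(w|_{t-1})$ at every position $t$ owned by $P$. The \emph{true word} of a given length is the unique one that is consistent for both parties. The definition has the following consequence:
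\begin{equation}\label{eq:first-difference}
\parbox{0.8\textwidth}{if a $P$-consistent word differs from the true word of the same length, then the first difference is at a position not owned by $P$.}
\end{equation}

\begin{lemma}[Round elimination]\label{lem:pointer}
Let the table be uniformly random. Suppose that the parties exchange $T$ alternating messages of $S$ bits, and that the first speaker does not own position $1$. Any function of the messages and public coins equals the last letter of the true word of length $T$ with probability at most $1/M+T\sqrt{S/M}$.
\end{lemma}

\begin{proof}
This is the usual argument of \citep{mnsw,sv}. Let $\mathsf p_T$ be the optimal probability. Coins can be fixed by averaging, so a deterministic protocol attains it. Clearly $\mathsf p_1=1/M$.

For $T>1$, the first speaker holds independent subtables $Y_1,\dots,Y_M$, one below each initial letter. The true initial letter $a$ is uniform and independent of these subtables and of the first message $Z$. Independence gives $\sum_jI(Y_j;Z)\le S\log2$. By the Pinsker and Jensen inequalities, the law of $(a,Y_a,Z)$ is within total variation $\sqrt{S/M}$ of the product of its marginals.

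Given an input of depth $T-1$, the parties publicly sample $a$ and $Z$ from their marginals and place the input below the letter $a$. The first speaker privately completes its table according to its conditional law given $(Y_a,Z)$, or arbitrarily if that pair is impossible. The other party sets the initial pointer to $a$ and completes its table uniformly. They then run the protocol from its second message. The new first speaker does not own the new first position, and the simulated execution is within total variation $\sqrt{S/M}$ of the real one. Hence $\mathsf p_T\le\mathsf p_{T-1}+\sqrt{S/M}$.
\end{proof}

\paragraph{Stage notation.}
From now on, $K,J,s$ are positive integers, and
\[
m=Js-1\ge1,\qquad T=Km,\qquad\theta=\frac1{200}.
\]
Let $W_k=[M]^{km}$ and $W=W_1\cup\dots\cup W_K$. Let $w^k$ be the true word in $W_k$, with $w^0$ empty, and let $W_P$ be the set of $P$-consistent words in $W$. Then $W_\Al\cap W_\Bo=\{w^1,\dots,w^K\}$. For $w\in W_k$ and $0\le t\le m$, put
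\[
w[t]=w|_{(k-1)m+t},\qquad w^-=w[0].
\]

\section{Construction of the Convex Relay}\label{app:relay}
The functionals $I_w$ and $O_w$ below read the beginning and the end of a stage.

\begin{proposition}[Relay]\label{prop:relay}
There are a compact convex set $\Y$, a norm $|\cdot|$, a kernel $\psi$ that is $C^1$ near $\Y$, points $y^w\in\Y$, and linear functionals $I_w,O_w,\ell^\Al_w,\ell^\Bo_w$ for $w\in W$, all independent of the table, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For all points of $\Y$, $D_\psi(y,y')\ge\frac12|y-y'|^2$ and $\ip{\nabla\psi(y)-\nabla\psi(y')}{y''-y'''}\le1$.
\item Each functional has dual norm at most $CJ\sqrt s$.
\item $\ell^\Al_w+\ell^\Bo_w=I_w-O_w$, and $I_w$ depends only on $w^-$. Both $I_w$ and $O_w$ map $\Y$ into $[0,1]$ and equal $1$ at $y^w$. For $w'\ne w$, $O_w(y^{w'})\le\theta$. At any $y\in\Y$, at most one word has $O_w(y)>0.8$.
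\item $\ell^P_w(y^{w'})\le2$ for all $w,w'$. For every table, $\ell^P_w(y^{w^k})\le\theta/2$ whenever $w\in W_P$ and $k\in[K]$.
\item The dimension is at most $(2T)^C\log M$, and $\psi$ has condition number at most $s+1$. For $s=1$, $\psi$ is a positive definite quadratic form.
\end{enumerate}
If $J=1$, property \textup{(e)} may be replaced by the following: the dimension is at most $C^s(2T)^C\log M$, and $\psi(y)=a\sum_j(y_j+a')\log(y_j+a')$ with $a,a'>0$ and $y\ge0$ on $\Y$.
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.} Put $b=2000$. Apply Lemma~\ref{lem:codes} twice to the words of length at most $T$, with a common $n=O(J^2T\log M)$. This gives maps $H_i$ into $[b]$ with collision fraction at most $2/b$, and maps $H'_i$ into $[Jb]$ with collision fraction at most $2/(Jb)$.

Divide the positions $0,\dots,m$ into $J$ segments of length $s$. For $0\le j<J$ and $i\in[n]$, the \emph{trace} of $w\in W$ is
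\[
\omega^w_{ji}=\big(H'_i(w[js]),\,H_i(w[js+1]),\dots,H_i(w[js+s-1])\big)\in\Sigma:=[Jb]\times[b]^{s-1}.
\]
By Lemma~\ref{lem:codes}, assign a unit vector $\tilde u(\alpha)$ to each nonempty prefix $\alpha$ of an element of $\Sigma$, with pairwise inner products in $[0,\gamma]$ for $\gamma=1/(Jbs)$. These vectors have dimension polynomial in $m$.

For an array $\pi\in\R^{[n]\times\Sigma}$, let $\mathbf E\pi$ consist of the $s$ blocks
\[
(\mathbf E\pi)_l=\frac1{\sqrt n}\Big(\sum_{\omega\in\Sigma}\pi_{i\omega}\,\tilde u(\omega|_{l+1})\Big)_{i\in[n]},\qquad0\le l<s .
\]
Let $\mathcal P$ be the set of arrays whose $n$ rows are probability vectors, and put $\Y=(\mathbf E\mathcal P)^J$. A point $y$ has segments $y_{(0)},\dots,y_{(J-1)}$ and blocks $y_0,\dots,y_m$. On $\Y$, each block has Euclidean norm at most $1$.

Define $y^w$ by using, in segment $j$, the array whose $i$th row is the point mass at $\omega^w_{ji}$. Its blocks are unit vectors. For $w\in W_k$, set
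\[
c^w_t(y)=\ip{y^w_t}{y_t},\qquad I_w=c^w_0,\qquad O_w=c^w_m,\qquad
\ell^P_w=\sum_{\substack{1\le t\le m\\P\text{ owns }(k-1)m+t}}(c^w_{t-1}-c^w_t).
\]

\emph{Step 2: properties (c) and (d).} The sum $\ell^\Al_w+\ell^\Bo_w$ telescopes to $I_w-O_w$. Also $0\le c^w_t\le1$ on $\Y$, $c_t^w(y^w)=1$, and $c_0^w$ depends only on $w[0]$.

Fix $w,w'$. For $t=js+l$, let $\bar c_t$ be the fraction of indices $i$ for which $\omega^w_{ji}$ and $\omega^{w'}_{ji}$ agree in their first $l+1$ symbols. Then
\[
\bar c_t\le c^w_t(y^{w'})\le\bar c_t+\gamma .
\]
Let $t_0$ be the first position with $w[t_0]\ne w'[t_0]$, or $m+1$ if there is none. The prefixes then differ at every $t\ge t_0$. Thus $\bar c_t=1$ for $t<t_0$ and $\bar c_t\le2/b$ for $t\ge t_0$. At the start of each later segment, $\bar c_t\le2/(Jb)$. Within a segment, $\bar c_t$ is nonnegative and nonincreasing. Grouping the steps by the segment that contains $t-1$ gives
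\[
\sum_{t>t_0}[\bar c_{t-1}-\bar c_t]_+\le\frac2b+J\cdot\frac2{Jb}=\frac4b .
\]
The errors $\gamma$ contribute at most $m\gamma\le1/b$. Hence $\ell^P_w(y^{w'})\le1+5/b$. The bound improves to $5/b=\theta/2$ when the step $t_0$ does not occur in $\ell_w^P$. For $w\in W_P$ and $w'=w^k$, that step does not occur: either $t_0\in\{0,m+1\}$, or the two words have equal length and \eqref{eq:first-difference} applies. This proves (d).

For $w\ne w'$, we have $O_w(y^{w'})=\ip{y^w_m}{y^{w'}_m}\le3/b\le\theta$. Consequently $O_w+O_{w'}\le\sqrt{2+2\theta}<1.6$ on $\Y$, which completes (c).

\emph{Step 3: the kernel.} Put $q=1+1/s$ and $\|\pi\|_\circ=(n^{-1}\sum_{i,\omega}|\pi_{i\omega}|^q)^{1/q}$. For a vector $\xi$ in the space of one segment, define
\begin{align*}
\psi_0(\xi)&=\frac12\min_\pi\big\{\|\pi\|_\circ^2+\|\xi-\mathbf E\pi\|_2^2\big\}+\frac1{2s}\|\xi\|_2^2,\\
|\xi|_0^2&=\min_\pi\Big\{\frac1s\|\pi\|_\circ^2+\|\xi-\mathbf E\pi\|_2^2\Big\}.
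\end{align*}
By (P2), $\frac12(\|\pi\|_\circ^2+\|\xi'\|_2^2)$ is $1$-strongly convex in the norm $(\|\pi\|_\circ^2/s+\|\xi'\|_2^2)^{1/2}$. Apply its strong-convexity inequality to minimizing preimages under the surjection $(\pi,\xi')\mapsto\mathbf E\pi+\xi'$. It follows that the first term of $\psi_0$ is $1$-strongly convex in the quotient norm $|\cdot|_0$.

That term is also the Moreau envelope of the closed convex function $\xi\mapsto\min\{\frac12\|\pi\|_\circ^2:\mathbf E\pi=\xi\}$, so its gradient is $1$-Lipschitz in the Euclidean norm. The Euclidean curvature of $\psi_0$ therefore lies between $1/s$ and $1+1/s$. For $s=1$, $\psi_0$ is quadratic. Put
\[
\psi(y)=\frac1{8J}\sum_j\psi_0(y_{(j)}),\qquad|y|^2=\frac1{8J}\sum_j|y_{(j)}|_0^2 .
\]
This gives (e) and the first part of (a).

On $\mathcal P$ we have $\|\pi\|_\circ\le1$ and $\|\mathbf E\pi\|_2^2\le s$, so $\psi_0\le1$ on $\mathbf E\mathcal P$. The function $\sqrt{2\psi_0}$ is a norm. Points of $\mathbf E\mathcal P$ have size at most $\sqrt2$ in this norm, and the gradients of $\psi_0$ at these points have size at most $\sqrt2$ in its dual. Each segment thus contributes at most $8/(8J)$ to the inner product in (a).

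\emph{Step 4: property (b).} Each functional has the form $\sum_t\varepsilon_tc^w_t$, where the sum of the $\varepsilon_t$ over any interval has absolute value at most $1$. For $\ell^P_w$, this holds because $\varepsilon_t$ is a difference of consecutive ownership indicators. Let $\ell$ be the part of such a functional that acts on segment $j$. Its Euclidean norm is at most $\sqrt s$, and
\[
\ell(\mathbf E\pi)=\frac1n\sum_{i,\omega}a_{i\omega}\pi_{i\omega},\qquad
a_{i\omega}=\sum_{l=0}^{s-1}\varepsilon_{js+l}\ip{\tilde u(\omega^w_{ji}|_{l+1})}{\tilde u(\omega|_{l+1})} .
\]
The inner products equal $1$ on an initial interval of indices $l$ and are at most $\gamma$ afterwards. Therefore
\begin{equation}\label{eq:cancellation}
|a_{i\omega}|\le1+s\gamma\le2 .
\end{equation}
If $\omega$ and $\omega^w_{ji}$ have different first symbols, then $|a_{i\omega}|\le s\gamma=1/(Jb)$. For each $i$,
\[
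\sum_\omega|a_{i\omega}|^{s+1}\le b^{s-1}2^{s+1}+Jb^s(Jb)^{-s-1}\le(2b)^{s+1}.
\]
The exponent conjugate to $q$ is $s+1$, so H\"older's inequality gives $|\ell(\mathbf E\pi)|\le2b\|\pi\|_\circ$. Hence, for every $\pi$,
\[
|\ell(\xi)|\le2b\|\pi\|_\circ+\sqrt s\,\|\xi-\mathbf E\pi\|_2,
\]
and Cauchy--Schwarz yields $|\ell(\xi)|\le3b\sqrt s\,|\xi|_0$. Summing over the segments bounds the dual norm of the whole functional by $9bJ\sqrt s$.

\emph{Step 5: the entropy version.} Let $J=1$. Use $\mathcal P$ itself as the domain, and compose all functionals with $\mathbf E$. Properties (c) and (d) are unchanged. With $a'=b^{-s}$ and $\Omega=2\log(1+b^s)$, put
\[
\psi(\pi)=\frac1{\Omega n}\sum_{i,\omega}(\pi_{i\omega}+a')\log(\pi_{i\omega}+a'),\qquad|\pi|=\frac{\|\pi\|_1}{n\sqrt{2\Omega}} .
\]
The shifted coordinates sum to $2n$ on $\mathcal P$, so Cauchy--Schwarz gives $\ip{\nabla^2\psi(\pi)\xi}{\xi}\ge|\xi|^2$. Each coordinate of $\nabla\psi$ varies by at most $1/(2n)$ on $\mathcal P$, whose $\ell_1$ diameter is $2n$. This proves (a). By \eqref{eq:cancellation}, each functional has dual norm at most $2\sqrt{2\Omega}=O(\sqrt s)$. The dimension is $nb^s$.
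\end{proof}

For a given table, define the private convex functions
\[
g_P=\max_{w\in W_P}\ell^P_w,\qquad P\in\{\Al,\Bo\}.
\]
Properties (c) and (d) give, for every $k\in[K]$,
\begin{equation}\label{eq:relay}
g_\Al+g_\Bo\ge I_{w^k}-O_{w^k},\qquad(g_\Al+g_\Bo)(y^{w^k})\le\theta .
\end{equation}

\section{Construction of the Nonconvex Instance}\label{app:outer}
Fix
\[
\lambda=\theta^{-2},\qquad\Lambda=72\lambda^2,\qquad\gamma_0=\frac1{10\Lambda K}.
\]
Lemma~\ref{lem:codes} gives unit vectors $u_w$, $w\in W$, with pairwise inner products in $[0,\gamma_0]$ and dimension $O(K^3T\log M)$. The variable is $x=(y,v,p)$, and the domain is
\[
\X=\Y\times\{(v_1,\dots,v_K):\|v_k\|_2\le1\text{ for all }k\}\times[-3,1]^K .
\]
The block $v_k$ stores the result of stage $k$, and $p_k$ records whether that stage is finished. We use the seminorm $\|x\|_E=\|(v,p)\|_2$.

For $w\in W_k$, let $a_w=(u_{w|_m},u_{w|_{2m}},\dots,u_w,0,\dots,0)$, and put $a_{w^0}=0$. Define
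\[
\mathcal C_P=\conv(\{0\}\cup\{a_w:w\in W_P\}),\qquad
\mathcal S=\{(t_ku_{w^k})_{k\in[K]}:1\ge t_1\ge\dots\ge t_K\ge0\}.
\]
The set $\mathcal S$ is the convex hull of $a_{w^0},\dots,a_{w^K}$, so it lies in $\mathcal C_\Al\cap\mathcal C_\Bo$. With Euclidean distances and the convention $\ip{u_{w^0}}{v_0}=1$, put
\begin{align*}
F(x)&=-\lambda\|v\|_2^2+5\sum_{k=1}^K(p_k-\|v_k\|_2^2)^2,\\
Q(v)&=\dist(v,\mathcal C_\Al)^2+\dist(v,\mathcal C_\Bo)^2,\\
r_0(x)&=\max_{k,\,w\in W_k}\big[2\ip{u_{w^-}}{v_{k-1}}-1-p_k-I_w(y)\big]_+
+\max_{k,\,w\in W_k}\big[O_w(y)-2\ip{u_w}{v_k}\big]_+ .
\end{align*}
The functions $F$ and $r_0$ do not depend on the table. The objective is
\begin{equation}\label{eq:hard}
\Phi=F+\Lambda Q+\mathcal R,\qquad\mathcal R=r_0+g_\Al+g_\Bo .
\end{equation}
The formula for $r_0$ gives
\begin{equation}\label{eq:R-lipschitz}
|\mathcal R(y,v,p)-\mathcal R(y,v',p')|\le4\|v-v'\|_2+\|p-p'\|_2 .
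\end{equation}

The two private distance terms together keep $v$ near the true path.

\begin{lemma}[Separation]\label{lem:separation}
For every $v$, $\dist(v,\mathcal S)^2\le6Q(v)+4K\gamma_0$.
\end{lemma}

\begin{proof}
Let $a^P$ be the projection of $v$ onto $\mathcal C_P$, written as a convex combination of generators. In each generator, the blocks indexed by true words form an initial run. Keeping only those blocks gives a decomposition $a^\Al=a^\circ+a'$ with $a^\circ\in\mathcal S$.

Each block of $a'$ is a nonnegative combination, of total weight at most $1$, of vectors $u_w$ with $w\in W_\Al\setminus W_\Bo$. Each block of $a^\Bo$ is such a combination with $w\in W_\Bo$. Thus $\ip{a'}{a^\Bo}\le K\gamma_0$. Since $\ip{a'}{a^\circ}\ge0$,
\[
\|a'\|_2^2\le\ip{a'}{a^\Al}\le\ip{a'}{a^\Al-a^\Bo}+K\gamma_0 .
\]
It follows that $\|a'\|_2^2\le\|a^\Al-a^\Bo\|_2^2+2K\gamma_0\le2Q(v)+2K\gamma_0$. Finally, $\|v-a^\circ\|_2^2\le2Q(v)+2\|a'\|_2^2$.
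\end{proof}

The relay rewards the first half of the next stage.

\begin{lemma}[Starting a stage]\label{lem:stage}
Fix $k\in[K]$. Let $v^\circ=a_{w^{k-1}}$ and $v^\bullet=\frac12(a_{w^{k-1}}+a_{w^k})$. Let $p^\circ_j=1$ for $j<k$ and $p_j^\circ=0$ otherwise. Then
\[
\mathcal R(y,v^\circ,p^\circ)\ge1\quad\text{for all }y\in\Y,\qquad\mathcal R(y^{w^k},v^\bullet,p^\circ)\le2\theta .
\]
\end{lemma}

\begin{proof}
At the first point, choosing $w^k$ in both maxima gives $r_0\ge1-I_{w^k}+O_{w^k}$. Add the first inequality in \eqref{eq:relay}.

At the second point, consider a word $w\in W_j$ in the first maximum. Its term vanishes for $j<k$ because $p^\circ_j=1$, and for $j>k$ because $\|v^\bullet_{j-1}\|_2\le1/2$. For $j=k$, either $w^-=w^{k-1}$ and $I_w=1$, or $\ip{u_{w^-}}{v^\bullet_{k-1}}\le\gamma_0$. The term vanishes in both cases. In the second maximum, the term for $w^k$ is zero and every other term is at most $\theta$. Add the second inequality in \eqref{eq:relay}.
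\end{proof}

The next lemma gives a uniform descent direction at every point that does not encode the final word. It is stated for the convex model
\[
\mathcal M(x,x')=\ip{\nabla F(x)}{x'-x}+\Lambda\big(Q(v')-Q(v)\big)+\mathcal R(x')-\mathcal R(x).
\]

\begin{lemma}[Global descent]\label{lem:descent}
If $x\in\X$ and $\ip{u_{w^K}}{v_K}\le0.9$, then some $x'\in\X$ satisfies
\[
\mathcal M(x,x')\le-0.3-0.1\|x'-x\|_E .
\]
\end{lemma}

\begin{proof}
Unmarked norms in this proof are Euclidean. Let $\bar v=(t_ku_{w^k})_k$ be the projection of $v$ onto $\mathcal S$. Put $\delta=\|v-\bar v\|$ and $e_k=p_k-\|v_k\|^2$.

We first show that
\begin{equation}\label{eq:obtuse}
\ip{\bar v}{v-\bar v}\le0 .
\end{equation}
A block with $t_k=1$ contributes $\ip{u_{w^k}}{v_k}-1\le0$. The remaining blocks of $\bar v$ can be multiplied by a common factor slightly larger than $1$ without leaving $\mathcal S$. The projection inequality shows that their total contribution is also nonpositive.

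\emph{The candidate point.} We will choose $y'\in\Y$ and $h\in\R^K$ such that $h\ge0$, $\|h\|\le1/2$, and $v'=((t_k+h_k)u_{w^k})_k\in\mathcal S$. Then put
\[
p'_k=2\ip{v_k}{v'_k}-\|v_k\|^2=\|v_k'\|^2-\|v_k'-v_k\|^2 .
\]
The first expression is at least $-3$ and the second is at most $1$, so $x'=(y',v',p')\in\X$. Since $p'_k-p_k=2\ip{v_k}{v'_k-v_k}-e_k$,
\begin{equation}\label{eq:moves}
\|v'-v\|\le\delta+\|h\|,\qquad\|p'-p\|\le2(\delta+\|h\|)+\|e\| .
\end{equation}
By \eqref{eq:obtuse}, $\ip{v}{\bar v-v}\ge-\delta^2$. Also $\ip{v}{v'-\bar v}\ge\ip th-\delta\|h\|$. Therefore
\begin{align}
\ip{\nabla F(x)}{x'-x}&=-2\lambda\ip v{v'-v}-10\|e\|^2\notag\\
&\le-2\lambda\ip th+\lambda\delta+2\lambda\delta^2-10\|e\|^2 .\label{eq:F-change}
\end{align}
Because $Q(v')=0$, Lemma~\ref{lem:separation} gives
\begin{equation}\label{eq:Q-change}
\Lambda\big(Q(v')-Q(v)\big)\le-12\lambda^2\delta^2+0.1 .
\end{equation}
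We claim that $h$ and $y'$ can be chosen so that
\begin{equation}\label{eq:claim}
-2\lambda\ip th+\mathcal R(x')-\mathcal R(x)\le-\tfrac34+15\delta+\|e\| .
\end{equation}
If $y'=y$, then \eqref{eq:R-lipschitz} and \eqref{eq:moves} give
\begin{equation}\label{eq:crude}
\mathcal R(x')-\mathcal R(x)\le6(\delta+\|h\|)+\|e\| .
\end{equation}
Let $\varrho_k=t_k(1-t_k)$.

\emph{Case 1: $\|\varrho\|\ge\theta$.} Take $h=\theta\varrho/\|\varrho\|$ and $y'=y$. For $0\le a\le1$, the map $t\mapsto t+at(1-t)$ is nondecreasing from $[0,1]$ to itself, so $v'\in\mathcal S$. Moreover, $\ip th\ge\ip\varrho h\ge\theta^2=1/\lambda$. Now \eqref{eq:crude} implies \eqref{eq:claim}.

In the remaining cases $\|\varrho\|<\theta$. Since $\min\{t_j,1-t_j\}\le2\varrho_j$, rounding the $t_j$ gives an index $k\in[K+1]$ with $\|\bar v-a_{w^{k-1}}\|\le2\theta$.

\emph{Case 2: $k=K+1$.} Then $t_K\ge0.99$, and the hypothesis gives $\delta\ge0.09$. Take $h=0$ and $y'=y$. As $9\delta\ge3/4$, \eqref{eq:crude} implies \eqref{eq:claim}.

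\emph{Case 3: $k\le K$.} Take $h_k=1/2$, all other $h_j=0$, and $y'=y^{w^k}$. With $t_0=1$, we have $t_k+1/2\le1-2\theta\le t_{k-1}$, so $v'\in\mathcal S$. Use the points of Lemma~\ref{lem:stage}, and put $\zeta=\delta+2\theta$. Then
\[
\|v-v^\circ\|\le\zeta,\qquad\|v'-v^\bullet\|\le2\theta .
\]
For every $j$, $p^\circ_j=\|v^\circ_j\|^2=2\ip{v^\circ_j}{v^\bullet_j}-\|v^\circ_j\|^2$. All blocks lie in the unit ball, so
\[
\|p-p^\circ\|\le2\zeta+\|e\|,\qquad\|p'-p^\circ\|\le4\zeta+4\theta .
\]
Lemma~\ref{lem:stage} and \eqref{eq:R-lipschitz} give $\mathcal R(x)\ge1-6\zeta-\|e\|$ and $\mathcal R(x')\le14\theta+4\zeta$. The difference is at most $-1+34\theta+10\delta+\|e\|$. Since $\ip th\ge0$, this proves \eqref{eq:claim}.

\emph{Combining the estimates.} By \eqref{eq:moves}, $\|x'-x\|_E\le3\delta+\frac32+\|e\|$. Adding \eqref{eq:F-change}, \eqref{eq:Q-change}, and \eqref{eq:claim}, and using $\lambda\ge16$, we obtain
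\[
\mathcal M(x,x')+0.1\|x'-x\|_E\le-0.5+(2\lambda\delta-10\lambda^2\delta^2)+(2\|e\|-10\|e\|^2).
\]
Each bracket is at most $0.1$.
\end{proof}

\paragraph{Local functions and geometry.}
Put
\begin{equation}\label{eq:split}
f_P=F+2\Lambda\dist(v,\mathcal C_P)^2,\qquad r_P=r_0+2g_P .
\end{equation}
The objective \eqref{eq:hard} is the mean of $f_\Al+r_\Al$ and $f_\Bo+r_\Bo$. The Hessian of $F$ is block diagonal, with blocks bounded on $\X$ by an absolute constant. A squared distance to a convex set has $2$-Lipschitz gradient. Hence $F$, $f_\Al$, and $f_\Bo$ have $L_0$-Lipschitz gradients in $(v,p)$ on $\X$, for an absolute $L_0\ge1$. Set
\[
\eta=\frac1{30L_0},\qquad\phi(x)=\eta\psi(y)+\phi_E(v,p),\qquad\|x\|^2=\eta|y|^2+\|x\|_E^2 .
\]
Here $\phi_E=\frac12\|\cdot\|_2^2$, except in the entropy version. There $\phi_E$ is the sum of $8(\xi+7)\log(\xi+7)$ over the coordinates $\xi$ of $(v,p)$. In both versions, $I\preceq\nabla^2\phi_E\preceq2I$ on the domain.

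Assumption~\ref{ass:geometry}(a) holds, and $F$ and $f_P$ are two-sided $L_0$-smooth relative to $\phi$. By Proposition~\ref{prop:relay}(b), $r_P$ is $O(J\sqrt s)$-Lipschitz. Let $x^0=(y^w,0,0)$ for one fixed word $w$. Then $\Phi(x^0)\le6$ by Proposition~\ref{prop:relay}(c),(d), while $\Phi\ge-\lambda K-1$ by \eqref{eq:relay}. The initial gap is therefore $O(K)$.

\begin{lemma}[A small residual identifies the leaf]\label{lem:decode}
Let the residual be defined with $L=L_0$. If $z=(y,v,p)\in\X$ and $\mathcal G(z)\le1/20$, then $w^K$ is the unique word $w\in W_K$ with $\ip{u_w}{v_K}>0.8$.
\end{lemma}

\begin{proof}
First-order optimality of $\hat z$ and Proposition~\ref{prop:relay}(a) give, for every $x'\in\X$,
\begin{align*}
\mathcal M(\hat z,x')&\ge-3L_0\ip{\nabla\phi(\hat z)-\nabla\phi(z)}{x'-\hat z}\\
&\ge-3L_0\eta-6L_0\|\hat z-z\|_E\|x'-\hat z\|_E\ \ge\ -0.1-0.1\|x'-\hat z\|_E .
\end{align*}
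By Lemma~\ref{lem:descent}, the last $v$-block of $\hat z$ has inner product greater than $0.9$ with $u_{w^K}$. As $\|\hat z-z\|_E\le1/60$, we get $\ip{u_{w^K}}{v_K}>0.8$. Uniqueness follows from $\|u_w+u_{w'}\|_2\le\sqrt{2+2\gamma_0}<1.6$ for $w\ne w'$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
Give each node of $V_P$ the pair $\frac N{2|V_P|}(f_P,r_P)$, and give all other nodes zero functions. The network objective is \eqref{eq:hard}. Scale the local constants by the same factors, so that their means are $L_0$ and $O(J\sqrt s)$.

We also use a \emph{common-loss variant}. Every node has loss $F$ and constant $L_0$, and the squared distance in \eqref{eq:split} is moved from $f_P$ to $r_P$. The objective is unchanged. Since $\dist(v,\mathcal C_P)\le\sqrt K$ on $\X$, the mean subgradient bound becomes $O(J\sqrt s+\sqrt K)$.

\begin{lemma}[Answers have short descriptions]\label{lem:encoding}
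For a suitable subgradient rule, every answer on these instances is determined by the query, the public data, and $O(dT\log M)$ bits.
\end{lemma}

\begin{proof}
This is clear for (Q3). The only private functions are $g_P$ and $\dist(\cdot,\mathcal C_P)^2$. At a given point, Carath\'eodory's theorem writes the projection onto $\mathcal C_P$ as a convex combination of at most $d+1$ generators. Projection onto the hull of these generators gives the same point, hence the same value and gradient of the squared distance. Select a subgradient of $r_0$ by a fixed rule, and one of $g_P$ from the lexicographically first maximizing word. At most $d+2$ words then determine the answer to (Q1).

A query (Q2) minimizes $a_1\dist(\cdot,\mathcal C_P)^2+a_2g_P+h_0$ over $\X$. Here $a_1,a_2\ge0$ and $h_0$ are determined by the query and the public data. The function $h_0$ is strongly convex, because $F+L_0\phi$ and $r_0$ are convex. At the minimizer $x^\star$, the sum rule gives an optimality condition that involves the gradient of the squared distance and one vector $\xi\in\partial g_P(x^\star)$. This vector is a convex combination of the gradients of at most $d+1$ active pieces.

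Keep only those pieces and the generators needed for the projection at $x^\star$. The reduced problem is strongly convex and satisfies the same optimality condition at $x^\star$, so $x^\star$ is its unique solution. It is described by at most $2d+2$ words of $O(T\log M)$ bits each.
\end{proof}

\begin{lemma}[Simulation]\label{lem:simulation}
Suppose that $T\ge6$ and $d\le d_0\log M$, where $d_0\ge1$ does not depend on $M$. There is a choice of $M$ with $\log M=O(\log(2NBTd_0))$ for which the following holds. Fix a protocol with budget $B$ and a map from $\X$ to words that does not depend on the table. For some table, with probability at least $9/10$, no estimate $z_i^t$ with $t\le\tau_0T/4$ is mapped to $w^K$.
\end{lemma}

\begin{proof}
Take a uniformly random table, and let party $P$ answer the queries of $V_P$. Divide the rounds into blocks of length $\tau_0$. An answer obtained in $V_\Al$ cannot affect a query in $V_\Bo$ during the same block, and conversely. Given all answers from earlier blocks, each party can thus compute its own answers for the current block.

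Party $\Bo$ and then party $\Al$ send the descriptions of these answers from Lemma~\ref{lem:encoding}. Each query is determined by earlier answers, so the descriptions can be decoded in chronological order. They determine every message in the network. After padding, each two-party message has
\[
S=O(N^2Bd_0T\log^2M)
\]
bits.

Since $\lfloor T/2\rfloor-1\ge T/4$, at most $T-2$ messages simulate all the relevant rounds. Fix $(i,t)$. At least one party knows the functions of node $i$, so it can compute $z_i^t$ and announce the associated word within two more messages. Lemma~\ref{lem:pointer} bounds the probability that this word is $w^K$.

There are at most $N^2T$ pairs $(i,t)$. The probability that any of them succeeds is at most $N^2T(1/M+T\sqrt{S/M})$. This is below $1/10$ when $M$ is a sufficiently large absolute power of $\lceil2NBTd_0\rceil$. Averaging over the table completes the proof.
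\end{proof}

\paragraph{Choice of the relay.}
For $\Gamma\ge24$, take
\begin{equation}\label{eq:parameters}
s=\max\big\{1,\lfloor\min\{\kappa-1,\Gamma^2\}\rfloor\big\},\qquad J=\lfloor\Gamma/\sqrt s\rfloor .
\end{equation}
Then $J\ge1$, $J\sqrt s\le\Gamma$, and $s\ge\frac13\min\{\kappa,\Gamma^2\}$. Hence
\begin{equation}\label{eq:depth}
\Gamma^2\ge m\ge\frac{Js}2\ge\frac{\Gamma\sqrt s}4\ge\frac{\Psi_\kappa(\Gamma)}7,\qquad m\ge6 .
\end{equation}
For $\kappa=\infty$, this choice gives $J=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a small absolute $c_1>0$, put
\[
\Gamma=\frac{c_1G}\epsilon,\qquad K=\Big\lfloor\frac{c_1^2L\Delta}{\epsilon^2}\Big\rfloor .
\]
When $c$ is small enough, $\Gamma\ge24$ and $K\ge1$. Choose $s,J$ by \eqref{eq:parameters} and $M$ by Lemma~\ref{lem:simulation}.

Multiply the local functions by $\alpha$, the kernel by $\beta^2$, and the norm by $\beta$, where
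\[
\beta=\frac{40L_0\epsilon}L,\qquad\alpha=40\epsilon\beta .
\]
The mean relative smoothness constant becomes $\alpha L_0/\beta^2=L$. Proximal points are unchanged. Residuals and subgradient bounds are multiplied by $\alpha/\beta=40\epsilon$. The mean subgradient bound is thus $O(\epsilon\Gamma)$, and the gap is $O(K\epsilon^2/L)$. For small $c_1$, these are at most $G$ and $\Delta$, so Assumption~\ref{ass:data} holds.

An invertible affine change of coordinates, with the norm transported accordingly, affects only Assumption~\ref{ass:geometry}(b). By Proposition~\ref{prop:relay}(e), rescaling $y$ gives the whole kernel condition number at most $s+1$. This is at most $\kappa$ if $s\ge2$. If $s=1$, the kernel is a positive definite quadratic form, and a linear change of coordinates gives condition number $1$. Thus Assumption~\ref{ass:geometry} holds.

By Lemma~\ref{lem:decode}, every point with residual at most $2\epsilon$ determines $w^K$ by a rule that does not depend on the table. Lemma~\ref{lem:simulation} gives a table for which, with probability at least $9/10$, no such estimate occurs for $t\le\tau_0Km/4$. By \eqref{eq:depth},
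\[
\frac{\tau_0Km}4\ge c\,\tau_0\frac{L\Delta}{\epsilon^2}\Psi_\kappa(G/\epsilon).
\]
We may take $d_0=(2T)^C$, and $T\le K\Gamma^2$. This gives \eqref{eq:dimension}.

Part (a) follows from $N/(2|V_P|)\le2$. For (b), the condition $L\Delta\le G^2$ gives $\sqrt K\le\Gamma$, so the common-loss variant also has mean subgradient bound $O(\epsilon\Gamma)$.

For (c), use the entropy versions of $\psi$ and $\phi_E$, which is possible because $J=1$. The scaled kernel has the form $\sum_ja_j(x_j+a'_j)\log(x_j+a'_j)$, with $a_j>0$ and $x_j+a'_j>0$ on $\X$. In the coordinates $\tilde x_j=a_j(x_j+a'_j)$, it equals $\sum_j\tilde x_j\log\tilde x_j$ plus a linear function. Removing that linear function does not change the Bregman divergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For the upper bound, apply Lemma~\ref{lem:inner} with $h=\nu D_\phi(\cdot,x^0)$, $\nu=\epsilon/(2R^2)$, and $\delta=\epsilon/2$. The output $u$ satisfies $\Phi(u)\le P(u)\le P(x^\star)+\epsilon/2\le\Phi(x^\star)+\epsilon$.

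For the lower bound, take $K=1$ and $\Gamma=c_1GR/\epsilon$ in \eqref{eq:parameters}. Use only the variable $y\in\Y$, with kernel $\psi$ and norm $|\cdot|$. All words of $W_1$ have the same functional $I=I_w$. Put $r_P=1-I+2g_P$, and distribute these functions as before. By \eqref{eq:relay},
\[
\Phi=1-I+g_\Al+g_\Bo\ge1-O_{w^1},\qquad\min_\Y\Phi\le\theta .
\]
A point with error at most $1/10$ therefore has $O_{w^1}>0.8$, which identifies $w^1$ by Proposition~\ref{prop:relay}(c). Part (a) of that proposition gives $D_\psi\le1$ on $\Y\times\Y$, so any fixed starting point has Bregman radius at most $1$.

Multiply the functions by $20\epsilon$, the kernel by $R^2$, and the norm by $R$. The radius is at most $R$, and the mean subgradient bound is $O(\epsilon\Gamma/R)$, which is at most $G$ for small $c_1$. The condition number is at most $\kappa$, as in the preceding proof. Lemmas~\ref{lem:encoding} and~\ref{lem:simulation} apply with the distance terms absent. For some table, the error exceeds $2\epsilon$ with probability at least $9/10$ throughout the first $\tau m/4$ rounds. Inequality \eqref{eq:depth} completes the proof.
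\end{proof}

\end{document}
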